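# Optimal Simplex Tableaus: Well-Conditioned Models in Which Every Optimal Basis Is Ill-Conditioned

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal interior point solution of a linear programming model can always be converted into an optimal simplex tableau. This paper shows that the conversion can force a superpolynomial loss of conditioning, whichever tableau is chosen. For every large $N$ there is a model with at most $N$ variables and constraints that has the following properties. Its coefficient matrix has entries in $\{-1,0,1\}$ and singular values between $1/N$ and $N$. It has a strictly complementary solution whose nonzero components lie between $1/N$ and $2$. Yet every optimal tableau, and hence every Balinski-Tucker Tableau, contains an entry of absolute value at least $\exp(c_0(\ln N/\ln\ln N)^2)$, where $c_0>0$ is a constant. The construction is probabilistic, and the result concerns exact optimality, without feasibility tolerances.

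**Keywords:** Linear Programming, Optimal Faces, Crossover, Condition Numbers, Degeneracy.

## 1. Introduction

We consider LP-models in the canonical form

Primal LP-model: $\max\{c^Tx \mid Ax\le b;\ x\ge 0\}$

Dual LP-model: $\min\{b^Ty \mid A^Ty\ge c;\ y\ge 0\}$,

where $A$ has $m$ rows and $n$ columns. The all-ones vector is written $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm or the corresponding matrix norm.

Interior point methods deliver a strictly complementary pair of optimal solutions. Megiddo [11] and Bixby & Saltzman [3] recover an optimal basis from an optimal pair. Tijssen & Sierksma [14] go further: with at most $m+n$ pivots they turn a strictly complementary pair into a Balinski-Tucker Tableau [2], which displays both optimal faces. They recommend that solvers compute such tableaus, and they observe that rounding errors can make them hard to interpret.

This raises a question that does not depend on the algorithm. When an optimal face has a large dimension, there may be a vast number of optimal tableaus. If the model and its interior solution are well conditioned, must at least one of these tableaus be well conditioned too?

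We show that the answer is no. There are polynomially conditioned models with $m+n\le N$ in which every exactly optimal tableau has an entry of absolute value at least

$$\Phi(N)=\exp\left(c_0\Big(\frac{\ln N}{\ln\ln N}\Big)^2\right).$$

Here $c_0>0$ is an absolute constant and $N$ is sufficiently large. To our knowledge, no superpolynomial lower bound for the *best* optimal basis of a well-conditioned model was known.

Section 2 states the question in a form that is independent of scaling and gives a general upper bound. In Section 3 we construct a polytope in which every vertex carries a long triangular system. Section 4 shows that, with random coefficients, all these systems are simultaneously ill-conditioned. The main theorem and its consequences are in Section 5.

## 2. Tableaus and interior points

Consider a system of $m$ independent linear equations in nonnegative variables. For a primal LP-model, this is the system obtained by adding slack variables. A *basis* consists of $m$ variables whose columns form a nonsingular matrix $B$. In its *tableau*, the column of a nonbasic variable is $B^{-1}$ times the original column of that variable. We denote the entries by $\bar a_{ij}$.

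A tableau of an LP-model is *optimal* if its primal and dual basic solutions are both feasible. A Balinski-Tucker Tableau is an optimal tableau with an additional lexicographic sign pattern. Only its optimality will be used.

Suppose that $A$ has full row rank and that $Ax=b$ has a solution $x^*>0$. Any optimal face can be written in this way, by dropping the variables that vanish on it and then the redundant equations. The *scaled entries* of a tableau of this system are the numbers $|\bar a_{ij}|\,x^*_j/x^*_i$. They are not affected by row operations or by the units in which the variables are measured.

For each such system, take the feasible basis whose largest scaled entry is smallest. Let $\Gamma(N)$ be the supremum of that entry over all systems with at most $N$ variables and all positive solutions $x^*$.

**Theorem 2.1** *Let $A$ have full row rank, let $Ax^*=b$ with $x^*>0$, and let $f$ be the number of feasible bases of $\{Ax=b;\ x\ge0\}$. Then:*

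1. *Some basis, not necessarily feasible, has all scaled entries at most $1$.*
2. *Some feasible basis has all scaled entries at most $f$. Hence $\Gamma(N)\le 2^N$.*

**Proof.** We may assume that $n>m$ and, after scaling, that $x^*=\mathbf 1$. Parametrize the solutions of $Ax=b$ as $x_i=1-q_i^Tw$, where $w\in\mathbb R^{n-m}$ and the vectors $q_i$ span $\mathbb R^{n-m}$. For a set $J$ of $n-m$ indices, let $\delta(J)=|\det(q_j:j\in J)|$. Then $J$ is the set of nonbasic variables of a basis exactly when $\delta(J)>0$. In that case Cramer's rule gives
$$|\bar a_{ij}|=\delta\big((J\setminus\{j\})\cup\{i\}\big)/\delta(J).$$

(1) Choose $J$ with $\delta(J)$ maximal.

(2) Let $K=\operatorname{conv}\{0,q_1,\dots,q_n\}$. For $q\in K$, the maximum of $q^Tw$ over the feasible region is at most $1$. An optimal basis for this objective gives $q=\sum_{j\in J}\lambda_jq_j$, with $J$ feasible, $\lambda\ge0$ and $\sum_j\lambda_j\le1$. So the simplices $\operatorname{conv}(\{0\}\cup\{q_j:j\in J\})$ with $J$ feasible cover $K$. The simplex of any index set $J'$ lies in $K$. Comparing volumes gives $\delta(J')\le\sum_{J\text{ feasible}}\delta(J)$. Now choose a feasible $J$ with $\delta(J)$ maximal. □

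The first part is the classical maximum volume principle; see Knuth [8]. The weights $\delta(J)$ in the second part are those that define barycentric coordinates on simple polytopes; see Warren [16].

A small example shows that feasibility has a price. Let $0<\varepsilon<1/3$ and consider
$$x_1+x_2+x_3=1,\qquad x_i+x_j-s_{ij}=\varepsilon\quad(i<j),$$
with all variables nonnegative. Take $x_i^*=1/3$ and $s^*_{ij}=2/3-\varepsilon$. The basis with nonbasic variables $x_2,x_3$ has scaled entries at most $1$, but it is infeasible. The vertices are the six permutations of $(1-\varepsilon,\varepsilon,0)$. At the first of these, the tableau contains the row $x_2=\varepsilon+s_{23}-x_3$, with scaled entry $2-3\varepsilon>1$. By symmetry, every feasible tableau has such an entry.

## 3. A truncated simplex

This section extends the example to many levels. Let $k$ be a sufficiently large integer, and put
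$$g=k-1,\quad H=\lfloor k/\log_2k\rfloor,\quad T=g(H+1),\quad d=k^{H+2},\quad L=10k+2,\quad\varepsilon=2^{-L}.$$
We will use that $k^H\le2^k$, $T\le k^2$ and $2d\varepsilon<1$. Let $\Omega$ be the set of the $2^{L-1}$ multiples of $2^{-L}$ in $[\frac12,1)$.

Take the complete rooted tree of depth $H+2$ in which every internal node has $k$ children. Each of its $d$ leaves $j$ has a variable $z_j$. For a node $\gamma$, let $z(\gamma)$ be the sum of $z_j$ over the leaves below $\gamma$. A leaf counts as lying below itself.

A *group* is a set $S$ of at least two children of one node, where that node has depth $h\le H$. The *time* of the group is
$$t(S)=gh+k-|S|\in\{0,\dots,T-1\}.$$
The time determines both $h$ and $|S|$. Let $Y(S)$ be the set of leaves below members of $S$.

There is one group of time $0$, and for it we put $a_S(z)=\mathbf 1^Tz$. For every other group $S$, and every child $\gamma$ of a member of $S$, choose a number $\alpha(S,\gamma)\in\Omega$. Put
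$$a_S(z)=\sum_\gamma\alpha(S,\gamma)\,z(\gamma).$$
In all cases the coefficient $a_{Sj}$ of $z_j$ lies in $[\frac12,1]$ if $j\in Y(S)$, and is zero otherwise. Define the polytope
$$Q=\{z\in\mathbb R^d\mid z\ge0;\ \ \mathbf 1^Tz=1;\ \ a_S(z)\ge\varepsilon^{t(S)}\text{ for all groups }S\}.\tag{1}$$

Every $Y(S)$ contains at least $2k$ leaves. Therefore, at the barycenter $z^*=\mathbf 1/d$, each constraint of positive time has a slack between $1/d$ and $1$.

Rapidly decreasing right-hand sides are the familiar device behind pulling triangulations; see De Loera, Rambau & Santos [6]. The purpose of the tree is to force about $k^2/\log_2k$ successive steps with only $2^{O(k)}$ constraints.

A *chain* is a sequence $(S_0,\gamma_0),\dots,(S_{T-1},\gamma_{T-1})$ formed by the following rules.

- $S_0$ is the set of children of the root.
- $\gamma_t$ is a child of a member of $S_t$.
- $S_{t+1}$ is obtained from $S_t$ by deleting the parent of $\gamma_t$. If only one node remains, it is replaced by its $k$ children.

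For $t<T$, the set $S_t$ is a group of time $t$. The final set $S_T$ consists of $k$ leaves. The sets $Y(S_t)$ decrease with $t$. Since each $\gamma_t$ can be chosen in at most $k^2$ ways, there are at most $k^{2T}$ chains.

**Theorem 3.1** *For every $z\in Q$ there are a chain and leaves $p_t$ below $\gamma_t$, for $t=0,\dots,T-1$, with the following properties.*

1. *$z_{p_t}>2\varepsilon^{t+1}$ for all $t$.*
2. *If the constraint of a group $S$ is binding at $z$, and $Y(S)$ meets $\{p_0,\dots,p_{T-1}\}\cup S_T$, then $S$ is one of $S_0,\dots,S_{T-1}$.*
3. *For each $\ell\in S_T$ there is a unique vector $u^\ell$, supported on $\{p_0,\dots,p_{T-1},\ell\}$, such that $u^\ell_\ell=1$ and $a_{S_t}(u^\ell)=0$ for all $t<T$. It satisfies $a_S(u^\ell)=0$ for every group $S$ whose constraint is binding at $z$.*

**Proof.**

(1) Suppose that $S_t$ has been determined. Since $a_{S_t}(z)\ge\varepsilon^t$, some leaf $p_t\in Y(S_t)$ satisfies $z_{p_t}\ge\varepsilon^t/d>2\varepsilon^{t+1}$. Among the children of members of $S_t$, let $\gamma_t$ be the one above $p_t$. This determines $S_{t+1}$, and $p_t\notin Y(S_{t+1})$.

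(2) Let $t=t(S)$ and assume that $S\ne S_t$. Let $j\in Y(S)$ belong to $\{p_0,\dots,p_{T-1}\}\cup S_T$. We claim that $Y(S)$ contains some $p_s$ with $s<t$.

If $j\notin Y(S_t)$, then $j$ itself is such a leaf. If $j\in Y(S_t)$, then $S$ and $S_t$ consist of children of the same node. They have equal size, so $S$ contains a child that is missing from $S_t$. That child was deleted at a time $s<t$, and $p_s$ lies below it. This proves the claim.

It follows that $a_S(z)\ge z_{p_s}/2>\varepsilon^{s+1}\ge\varepsilon^t$, so the constraint is not binding.

(3) The coefficient of $z_{p_s}$ in $a_{S_t}$ is zero for $s<t$ and positive for $s=t$. Hence the equations for $u^\ell$ form a nonsingular triangular system. By part (2), every other binding constraint has zero coefficients on the support of $u^\ell$. □

## 4. Growth along a chain

From now on, the numbers $\alpha(S,\gamma)$ are chosen independently and uniformly from $\Omega$.

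Viswanath & Trefethen [15] showed that a single Gaussian triangular matrix is exponentially ill-conditioned. We need growth for up to $k^{2T}$ triangular systems at once, and each of them contains many repeated coefficients. To get a small enough failure probability, we follow the volume spanned by
$$r=\lceil3000\ln k\rceil$$
of the vectors $u^\ell$. For a matrix $W$ with $r$ columns, write $\operatorname{vol}(W)=\sqrt{\det(W^TW)}$.

Fix a chain. For $h=1,\dots,H+1$, let $\nu_h$ be the node whose children form $S_{gh}$. For $h\le H$, number these children in the order in which they are deleted, with $\nu_{h+1}$ last. Number the leaves in $S_T$ from left to right.

Let $V_h$ be the $k\times r$ matrix with entries $u^\ell(\gamma)$, where $\gamma$ runs over the children of $\nu_h$ and $\ell$ over the first $r$ leaves of $S_T$. Thus $V_{H+1}$ consists of the first $r$ columns of the identity matrix.

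For $1\le h\le H$, define an upper triangular $g\times g$ matrix $D_h$ and a $g\times k$ matrix $E_h$ by
$$D_h(i,j)=\alpha(S_{gh+i-1},\gamma_{gh+j-1})\quad(i\le j),$$
$$E_h(i,j)=\alpha(S_{gh+i-1},\ j\text{-th child of }\nu_{h+1}).$$
For $j\le g$, the only leaf below the $j$-th child of $\nu_h$ at which $u^\ell$ can be nonzero is $p_{gh+j-1}$. Therefore the equations $a_{S_t}(u^\ell)=0$ give
$$V_h=\begin{pmatrix}U_h\\ \mathbf 1^TV_{h+1}\end{pmatrix},\qquad D_hU_h=-E_hV_{h+1}.\tag{2}$$

In particular, $V_1$ depends only on the chain and the coefficients, and not on the choice of $p_t$ below $\gamma_t$. For a fixed chain, the displayed entries of all the matrices $D_h$ and $E_h$ are distinct numbers $\alpha(S,\gamma)$. They are therefore independent.

**Theorem 4.1** *Let $k$ be sufficiently large, and fix a chain. With probability at least $1-2k^{-4gH}$,*
$$\operatorname{vol}(V_1)\ge2^{\,gH/2-13kr}.$$

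**Proof.** Reveal the levels in the order $h=H,\dots,1$. Within a level, reveal the rows of $(D_h,E_h)$ in the order $i=g,\dots,1$. We first show that at least half of the rows double a volume. We then bound the loss incurred between levels.

*Growth within a level.* Suppose that $V_{h+1}$ has rank $r$. Let $W_i$ consist of rows $i,\dots,g$ of $U_h$, followed by all rows of $V_{h+1}$. Thus $W_{g+1}=V_{h+1}$.

Let $\xi$ be the part of row $i$ of $(D_h,E_h)$ to the right of the diagonal. By (2), row $i$ of $U_h$ equals $-\xi^TW_{i+1}/D_h(i,i)$. Let $P$ be the orthogonal projection onto the column space of $W_{i+1}$. The determinant formula for a rank-one update gives
$$\operatorname{vol}(W_i)^2=\operatorname{vol}(W_{i+1})^2\left(1+\frac{\|P\xi\|^2}{D_h(i,i)^2}\right).\tag{3}$$
Call the row *poor* if $\|P\xi\|<2$. The volume in (3) never decreases. Since $D_h(i,i)\le1$, it at least doubles if the row is not poor.

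Given the rows revealed earlier, $P$ is a fixed projection of rank $r$. The uniform distribution on $\Omega$ has variance $\frac1{48}-\frac{4^{-L}}{12}\ge\frac1{64}$. Hence $\mathbb E\|P\xi\|^2\ge r/64$.

We use Talagrand's inequality [9, Corollary 4.10]: if $\xi$ has independent coordinates in $[0,1]$, and $F$ is convex and $1$-Lipschitz with median $\mu$, then
$$\Pr(|F(\xi)-\mu|\ge s)\le4e^{-s^2/4}.$$
Take $F(\xi)=\|P\xi\|$. Integration gives $\mathbb E(F-\mu)^2\le16$, so $\mu\ge\sqrt r/8-4$. For large $k$, the conditional probability that a row is poor is thus at most
$$4\exp\big(-(\sqrt r/8-6)^2/4\big)\le e^{-r/300}\le k^{-10}.$$

If $V_{h+1}$ has rank less than $r$, call no row of level $h$ poor. There are $gH$ rows in all. A union bound over sets of rows gives
$$\Pr(\text{at least }gH/2\text{ rows are poor})\le2^{gH}k^{-5gH}\le k^{-4gH}.\tag{4}$$

*Loss between levels.* Again suppose that $V_{h+1}$ has rank $r$. Let $\lambda_h$ be the minimum of $\|E_hw\|$ over the unit vectors $w$ in the column space of $V_{h+1}$. Both $D_h$ and $E_h$ have norm at most $k$. Hence $\lambda_h\le k$, and (2) gives
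$$\|U_hv\|\ge(\lambda_h/k)\,\|V_{h+1}v\|\qquad\text{for all }v\in\mathbb R^r.$$
If $\lambda_h>0$, then in the positive semidefinite order
$$W_1^TW_1=U_h^TU_h+V_{h+1}^TV_{h+1}\preceq(2k/\lambda_h)^2\,V_h^TV_h.$$
Consequently,
$$\operatorname{vol}(V_h)\ge\Big(\frac{\lambda_h}{2k}\Big)^r\operatorname{vol}(W_1).\tag{5}$$

We estimate $\lambda_h$ with the standard net argument for tall random matrices; compare Rudelson & Vershynin [12]. Condition on the levels revealed earlier. Let $\kappa$ be an integer with $1\le\kappa\le10k$, and put $\theta=2^{-\kappa}/(8\sqrt k)$.

A fixed unit vector $w\in\mathbb R^k$ has a coordinate of absolute value at least $1/\sqrt k$. In one row of $E_h$, fix all entries except the one at that coordinate. If the inner product of the row with $w$ is to lie in $[-\theta,\theta]$, the remaining entry must lie in an interval of length at most $2^{-\kappa-2}$. This has probability at most $2^{-\kappa-1}+2^{1-L}\le2^{-\kappa}$. The rows are independent, so
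$$\Pr(\|E_hw\|\le\theta)\le2^{-\kappa g}.$$

The unit sphere of an $r$-dimensional space has a $\theta/(2k)$-net of size at most
$$(1+4k/\theta)^r\le(33k^{3/2}2^\kappa)^r\le2^{\kappa g/2}.$$
The last inequality holds for large $k$, uniformly in $\kappa\ge1$, because $r=O(\ln k)$. Also $2^{-\kappa}/k\le\theta/2$. So if $\lambda_h\le2^{-\kappa}/k$, some point $w$ of the net satisfies $\|E_hw\|\le\theta$. It follows that
$$\Pr(\lambda_h\le2^{-\kappa}/k)\le2^{-\kappa g/2}.\tag{6}$$

Let $\kappa_h$ be the number of $\kappa\in\{1,\dots,10k\}$ with $\lambda_h\le2^{-\kappa}/k$. If $V_{h+1}$ has rank less than $r$, put $\kappa_h=0$.

If $\sum_h\kappa_h\ge10k$, there are integers $0\le j_h\le\kappa_h$ whose sum is exactly $10k$. There are at most $2^{10k+H}$ sequences of $H$ nonnegative integers with this sum. Applying (6) level by level gives
$$\Pr\Big(\sum_h\kappa_h\ge10k\Big)\le2^{10k+H}\,2^{-5gk}\le2^{-4gk}\le k^{-4gH}.\tag{7}$$

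*Combining the estimates.* Suppose that neither of the events in (4) and (7) occurs. Whenever $V_{h+1}$ has rank $r$, the inequality $\kappa_h<10k$ implies $\lambda_h>2^{-\kappa_h-1}/k$. By (5), $V_h$ then has rank $r$ as well. So all the matrices $V_h$ have rank $r$.

Now multiply (3) and (5) over all levels. Since $\operatorname{vol}(V_{H+1})=1$ and $(4k^2)^H\le k^{3H}\le2^{3k}$, we obtain
$$\operatorname{vol}(V_1)\ge2^{gH/2}\prod_{h=1}^H\Big(\frac{2^{-\kappa_h}}{4k^2}\Big)^r\ge2^{\,gH/2-13kr}.\qquad\square$$

Put
$$G=2^{\,gH/(2r)-14k}.$$
By the choice of $H$ and $r$, we have $\ln G=\Theta(k^2/\ln^2k)$.

**Theorem 4.2** *Let $k$ be sufficiently large. With probability at least $1-2k^{-gH}$, the polytope $Q$ has the following property. For every $z\in Q$ there are a leaf $\ell$ and a vector $u\in\mathbb R^d$ such that:*

1. *$\mathbf 1^Tu=0$, and $a_S(u)=0$ for every group $S$ whose constraint is binding at $z$.*
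2. *$u_\ell=1$, and $u_j=0$ for every $j\ne\ell$ with $z_j=0$.*
3. *$|u_p|\ge G$ for some leaf $p\neq\ell$.*

**Proof.** There are at most $k^{2T}\le k^{3gH}$ chains. With the stated probability, the conclusion of Theorem 4.1 therefore holds for all of them.

Given $z$, take the chain of Theorem 3.1. Each $u^\ell$ satisfies (1) and (2). By Hadamard's inequality, some column of $V_1$ has norm at least $\operatorname{vol}(V_1)^{1/r}\ge2^kG$. The entries of this column are sums of coordinates of one vector $u=u^\ell$ over disjoint sets. Hence $\sum_j|u_j|\ge2^kG$. Since $u$ has at most $T+1\le2^k$ nonzero coordinates and $G>1$, part (3) follows. □

## 5. Models without a well-conditioned optimal tableau

The description (1) contains very small right-hand sides. In this section $Q$ becomes the optimal face of a model with small integer data.

**Theorem 5.1** *There is a constant $c_0>0$ such that, for every sufficiently large $N$, some primal-dual pair of LP-models with $m+n\le N$ has the following properties.*

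1. *$A$ has entries in $\{-1,0,1\}$, $b$ has entries in $\{0,1\}$, and $c=A^T\mathbf 1$. The matrix $A$ has full row rank, and its singular values lie in $[1/N,N]$.*
2. *The primal optimal face is the polytope $\{x\mid Ax=b;\ x\ge0\}$. It contains a point $x^*$ with all coordinates in $[1/N,2]$. The unique dual optimal solution is $y^*=\mathbf 1$, and the pair $(x^*,y^*)$ is strictly complementary.*
3. *Every optimal tableau has an entry with $|\bar a_{ij}|\ge\Phi(N)$, where $x_i$ and $x_j$ are variables with $x_i^*=x_j^*>0$.*
4. *Every optimal basis matrix $B$ satisfies $\|B\|\,\|B^{-1}\|\ge\Phi(N)/\sqrt N$.*

**Proof.** Put $k=\lfloor\log_8N\rfloor$, and fix coefficients for which the property in Theorem 4.2 holds. For a suitable constant $c_0>0$ we have $G\ge\Phi(N)$.

Let $S$ be a group of positive time, and put $q=L\,t(S)$. The right-hand side of its constraint is $2^{-q}$. Its coefficients have binary expansions
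$$a_{Sj}=\sum_{e=1}^q\beta_{ej}\,2^{-(q-e+1)},\qquad\beta_{ej}\in\{0,1\}.$$
For this group, introduce new variables $v_1,v_1',\dots,v_q,v'_q$ and $s_S$. With $v_0$ read as zero, impose
$$\begin{aligned}
v_e+v_e'-v_{e-1}-\sum_j\beta_{ej}z_j&=1,&&e=1,\dots,q,\\
v_e-v_e'&=0,&&e=1,\dots,q,\\
v_q-s_S&=1.
\end{aligned}\tag{8}$$
For given $z$, these equations have the unique solution
$$v_e=v_e'=1-2^{-e}+\sum_{i=1}^e2^{-(e-i+1)}\sum_j\beta_{ij}z_j,\qquad s_S=a_S(z)-\varepsilon^{t(S)}.\tag{9}$$
If $z\ge0$ and $\mathbf 1^Tz=1$, all $v_e$ and $v_e'$ lie in $[\frac12,2]$.

Let $x$ consist of $z$ and all the new variables. Let $Ax=b$ consist of $\mathbf 1^Tz=1$ and the equations (8) for all groups of positive time. Put $c=A^T\mathbf 1$. By (9), the map $x\mapsto z$ is an affine bijection from $\{Ax=b;\ x\ge0\}$ onto $Q$.

There are at most $d\,2^k$ groups, with $d\le k^22^k$, and always $q\le11k^3$. Hence $m+n=O(k^54^k)$, which is at most $8^k\le N$ for large $k$.

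(1) The entries of $A$ and $b$ are as claimed, and $\|A\|\le\sqrt{mn}\le N$.

Let $R$ be the square submatrix formed by the rows (8) and the columns of the new variables. Suppose that $R(v,v',s)=\rho$. The first two lines of (8) act on $(v,v')$ as $\sqrt2$ times an orthogonal matrix, minus a matrix of norm at most $1$. Therefore
$$\|(v,v')\|\le\frac{\|\rho\|}{\sqrt2-1}\le2.5\|\rho\|,\qquad\|s\|\le3.5\|\rho\|.$$
This shows that $\|R^{-1}\|\le5$.

Now write $y=(y_0,y')$, where $y_0$ belongs to the equation $\mathbf 1^Tz=1$. The columns of the new variables give $\|y'\|\le5\|A^Ty\|$. The column of $z_1$ then gives $|y_0|\le(1+5\sqrt m)\|A^Ty\|$. Thus $\|y\|\le N\|A^Ty\|$ for all $y$, as required.

(2) Every feasible $x$ satisfies $c^Tx=\mathbf 1^TAx\le\mathbf 1^Tb$, with equality exactly when $Ax=b$. Since $Q$ is nonempty, this identifies the optimal face.

Let $x^*$ correspond to the barycenter $z^*$. Its coordinates lie in $[1/d,2]$. The vector $y^*=\mathbf 1$ is dual feasible and has the same objective value. Both vectors are positive, so the pair is strictly complementary. Since $x^*>0$, every dual optimal solution satisfies $A^Ty=c$, and by part (1) it equals $\mathbf 1$.

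(3) Take any optimal tableau, and let $z\in Q$ belong to its basic solution. Choose $\ell$, $p$ and $u$ according to Theorem 4.2. Because $\mathbf 1^Tu=0$, the vector $u$ extends to a solution $\Delta$ of $A\Delta=0$. Its component at $s_S$ is $a_S(u)$. Extend $\Delta$ by zeros on the slack variables of $Ax\le b$.

The nonbasic variables are zero at the basic solution. The variables that are zero there are the slack variables, the $s_S$ of binding groups, and some of the $z_j$. By Theorem 4.2, $\Delta$ vanishes on all of them, with the possible exception of $z_\ell$.

A nonzero solution of the homogeneous equations cannot vanish on all nonbasic variables. Hence $z_\ell$ is nonbasic, and its tableau column is minus the basic part of $\Delta$. So $z_p$ is basic, and the entry in row $z_p$ and column $z_\ell$ has absolute value $|u_p|\ge\Phi(N)$. Both variables equal $1/d$ at $x^*$.

(4) The column of $z_\ell$ in $A$ has norm at most $\sqrt N$. By part (3), $\|B^{-1}\|\ge\Phi(N)/\sqrt N$. Moreover $\|B\|\ge1$, because $B$ is a nonzero integer matrix. □

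**Corollary 1.** *For all sufficiently large $N$:*

(a) *Every Balinski-Tucker Tableau of the models of Theorem 5.1 has an entry of absolute value at least $\Phi(N)$.*

(b) *$\Phi(N)\le\Gamma(N)\le2^N$.*

**Proof.** Part (a) follows from Theorem 5.1(3). For (b), note that every feasible basis of $\{Ax=b;\ x\ge0\}$ is an optimal basis of the model, with dual solution $\mathbf 1$. The large entry is unchanged by scaling, since $x_i^*=x_j^*$. The upper bound is Theorem 2.1(2). □

The result can also be read from the dual side. Tijssen & Sierksma [14] prove that the dimension of the primal optimal face equals the degeneracy degree of the dual optimal face. Our dual model thus has the single optimal vertex $\mathbf 1$, with degeneracy degree $d-1$. Every basis that certifies the optimality of this vertex is ill-conditioned.

Mangasarian [10] shows that an optimal solution is unique exactly when it stays optimal under all sufficiently small changes of the objective. The next corollary gives a polytope, almost equal to a regular simplex, on which the admissible changes are superpolynomially small for *every* objective.

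**Corollary 2.** *For every sufficiently large $N$ there is a polytope $Q$ inside a standard simplex, described by at most $N$ inequalities, with the following properties.*

(a) *$Q$ contains the simplex shrunk about its barycenter by the factor $1-1/N$.*

(b) *Let $w\ne0$, and let $z$ minimize $w^Tz$ over $Q$. Then one coordinate of $w$ can be changed by at most $3N\|w\|_\infty/\Phi(N)$ so that $z$ is no longer optimal.*

**Proof.** Take $Q$ as in the proof of Theorem 5.1.

(a) Every point of the shrunken simplex has all coordinates at least $1/(Nd)$. So each $a_S$ is at least $k/(Nd)$ there. This exceeds $\varepsilon$, because $N<8^{k+1}$.

(b) Choose $\ell$, $p$ and $u$ according to Theorem 4.2. Then $z+\theta u\in Q$ for small $\theta>0$.

By duality, $w$ is a multiple of $\mathbf 1$ plus a nonnegative combination of the normals of the inequalities binding at $z$. Let $\lambda$ be the multiplier of $z_\ell\ge0$, taken as zero if that inequality is not binding. Then $w^Tu=\lambda$ and
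$$\lambda/d\le w^T(z^*-z)\le2\|w\|_\infty.$$
Changing $w_p$ by $3d\|w\|_\infty/G$, with sign opposite to that of $u_p$, therefore makes $w^Tu$ negative. □

We close this section by comparing these results with related work.

Black [4] makes the normal cones at one or two selected vertices arbitrarily thin by repeated truncation, in order to force long shadow paths. Dadush & Hähnle [5] obtain short paths when all normal cones are wide. In Corollary 2 no normal cone is wide. The vertices of $Q$ far outnumber its constraints, so they cannot be treated one at a time.

For Gaussian elimination, Shah & Urschel [13] prove that complete pivoting can have quasi-polynomial growth, while a suitable randomized row pivoting strategy has polynomial expected growth. There, large growth is caused by the pivot rule. In Theorem 5.1 no pivot rule avoids it, because feasibility excludes every good basis.

Kelner & Spielman [7] analyze the simplex method after perturbing the right-hand side, and Bach et al. [1] include the tolerances used by solvers in their analysis. Theorem 5.1 does not apply under such tolerances. Consider the basis consisting of $z_1$ and all the new variables in (8). By the proof of part (1), its inverse has norm at most $N$. Its basic solution is infeasible, but by (9) no variable is smaller than $-\varepsilon\ge-N^{-3}$.

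## 6. Conclusions

A well-conditioned model with a well-centered strictly complementary solution need not have any optimal tableau with polynomially bounded entries. The obstacle lies in the model itself. It therefore affects every exact basis identification procedure, including the construction of Balinski-Tucker Tableaus. A procedure that guarantees a polynomially conditioned basis on all such models must sometimes return a basis that is not exactly optimal.

The result is asymptotic, and we have not tried to optimize the constants. The true order of $\Gamma(N)$ remains open. It is at least $\exp((\ln N)^{2-o(1)})$ and at most $2^N$, and we do not know whether a quasi-polynomial upper bound holds.
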